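\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{thm}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{lem}{Lemma}[section]
\newcommand{\E}{\mathbf E}
\newcommand{\Pb}{\mathbf P}
\newcommand{\A}{\mathcal A}
\newcommand{\im}{\mathrm i}
\newcommand{\ip}[1]{\langle #1\rangle}

\title{A Koml\'os--Major--Tusn\'ady Theorem of Every Order and Strong Approximation of Related Sub-fractional Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine all almost sure rates at which a fractional integral of an i.i.d.\ field can be coupled with its Gaussian counterpart, in every dimension $d$ and for every Hurst index $H>0$. The variables have an exponential moment, and are sub-Gaussian if $H<d/2$. Suppose that exactly their first $k$ moments are Gaussian, and put $\gamma=H/d+1/2$. If $k\ge2\gamma$, the optimal rate is $(\log n)^\gamma$. If $k<2\gamma$, a nondecreasing rate $f$ is attainable if and only if $\sum_n n^{d-1}f(n)^{-2k/(2\gamma-k)}<\infty$. We also find the optimal orders in mean and in probability, which differ by a power of $n$ in the second regime. The results apply to iterated random walks and to the random walk approximation of sub-fractional Brownian motion.
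\end{abstract}

\section{Introduction}

A standard way to simulate a fractional Gaussian process is to replace the white noise in its integral representation by the steps of a random walk. Cai, Wang and Xiao \cite{CWX} observe that for sub-fractional Brownian motion (sfBm) such a scheme \cite{MF} is justified only by convergence in law, and they ask for a simulation that is accurate in a strong sense. Their solution uses the reflection formula $S^H_t=(B^H_t+B^H_{-t})/\sqrt2$ and avoids random walks. It leaves open how close the walk itself can be to the Gaussian process.

For ordinary partial sums the answer is the theorem of Koml\'os, Major and Tusn\'ady \cite{KMT} (KMT for short; see \cite{Ch} for another approach). Under an exponential moment the error after $n$ steps can be made $O(\log n)$, and by B\'artfai \cite{Ba} this is optimal for every non-Gaussian law. Bounds for fractional sums were deduced from such couplings in \cite{Sz,WLG,KS}, at the cost of a factor $n^{H-1/2}$ when $H>1/2$. Szabados \cite{Sz} conjectured that this factor can be removed for the simple walk and $H<1$. In higher dimension, sums over sets are treated in \cite{Rio,BK}. Matching further Gaussian moments is known to improve the coupling of a single sum \cite{Bob,CMU}.

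The reflection formula expresses the sub-fractional kernel as a second difference, which stays square summable up to $H<2$. What is the counterpart of the KMT theorem at such orders, and at all higher ones? We answer this question with a necessary and sufficient condition on the rate. For example, the $p$-fold iterated partial sums can be coupled with Gaussian ones within $O((\log n)^p)$ almost surely if and only if the first $2p$ moments of the steps are Gaussian. The case $p=1$ is the KMT theorem. For the simple walk and $p=2$, the rate $f$ is attainable if and only if $\sum f(n)^{-6}<\infty$, whereas summing the KMT bound gives $n\log n$.

The proof does not use the KMT theorem or quantile transforms. We borrow a Gaussian component from one half of the variables and use it to transport the other half to Gaussian variables along a multiscale flow. Replacing half of the variables at a time goes back to Sakhanenko \cite{Sa}. Velocity fields obtained from Gaussian smoothing appear in Bonis \cite{Bo}, flows for the continuity equation are standard \cite{AGS}, and our multiresolution spaces are those of Alpert \cite{Al}.

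Section \ref{sec:pre} defines the fractional sums. Section \ref{sec:main} states the main theorems, and Section \ref{sec:sub} treats the sub-fractional case. The theorems are proved in the Appendix.

\section{Preliminaries}\label{sec:pre}

\subsection{Fractional sums}

Let $\nu=\mathcal N(0,1)$. Let $\mu\neq\nu$ be a law with mean $0$, variance $1$ and $\int e^{c_0|x|}d\mu<\infty$ for some $c_0>0$. It may be discrete. Let $k\ge2$ be the largest integer such that the first $k$ moments of $\mu$ and $\nu$ agree. Fix $d\ge1$ and $H>0$, and put
\[
\gamma=\frac Hd+\frac12,\qquad \beta=\gamma-\frac k2 .
\]
If $\gamma<1$ we also assume that $\int e^{cx^2}d\mu<\infty$ for some $c>0$.

We write $\|\cdot\|$ and $\ip{\cdot,\cdot}$ for the norm and scalar product of $\ell^2$, $|u|$ for the maximum norm on $\mathbb R^d$, $|B|$ for cardinality, and $\mathbb N=\{0,1,\dots\}$. The positive constants $c,C$ may change from line to line.

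Let $K$ be a smooth real function on $\mathbb R^d$ such that, for every multi-index $j$,
\begin{equation}\label{K}
|\partial^jK(u)|\le C_j(1+|u|)^{H-d/2-|j|},\qquad
\lim_{\lambda\to\infty}\lambda^{d/2-H}K(\lambda u)=K_\infty(u)\quad(u\ne0),
\end{equation}
where $|j|$ is the order of $j$ and $K_\infty$ is not a polynomial. We consider two families of weights.
\begin{itemize}
\item[(I)] \emph{One-sided sums.} Here $d=1$, $K=0$ on $(-\infty,0]$, and
\[
\A_n=\{K(t-\cdot)\mathbf 1_{\mathbb N}:\ t=0,\dots,n\}.
\]
\item[(II)] \emph{Fields with stationary increments.} For a fixed integer $q>H$,
\[
\A_n=\Big\{\sum_{l=0}^q(-1)^{q-l}\binom qlK(s+lt-\cdot):\ s,t\in\mathbb Z^d,\ |s|,|t|\le n\Big\}.
\]
\end{itemize}
In (I), the choice $K(u)=\binom{u+p-2}{p-1}$ for $u\ge1$ gives the $p$-fold iterated partial sums, and then $\gamma=p$. Family (II) consists of the increments of order $q$ of a fractional field. For $H<1$ and $q=1$ it includes the usual discretizations of fractional Brownian motions and fields.

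A \emph{coupling} is a joint law of an i.i.d.\ field $\xi=(\xi_i)_{i\in\mathbb Z^d}$ with marginal $\mu$ and an i.i.d.\ field $g$ with marginal $\nu$. Its error up to $n$ is
\[
\Delta_n=\max_{a\in\A_n}\Big|\sum_ia(i)(\xi_i-g_i)\Big| .
\]
The series converge almost surely and in $L^2$ by Lemma \ref{kernel} below.

\subsection{Polynomial projections}

Fix an integer $r$ such that $\kappa:=r+d/2-H>4d(k+\gamma)$. For a lattice cube $B$, let $V_B\subset\ell^2$ consist of the polynomials of degree $<r$ multiplied by $\mathbf 1_B$. Let $P_B$ be the orthogonal projection on $V_B$. All our cubes will have large side. By Riemann sums, the root mean square of such a polynomial on $B$ is then comparable to its maximum on any fixed dilate of $B$. In particular, for the unit coordinate vectors $e_i$,
\begin{equation}\label{flat}
\|P_Be_i\|\le C|B|^{-1/2},
\end{equation}
and the $P_B$ are uniformly bounded on $\ell^\infty$.

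For $a\in\A_n$ let $S_a$ be the set $\{t\}$ in case (I) and $\{s+lt:0\le l\le q\}$ in case (II). For a cube $B$ of side $m$ put
\[
\pi_a(B)=\big(1+\operatorname{dist}(S_a,B)/m\big)^{-\kappa}.
\]
Since $\kappa>kd$,
\begin{equation}\label{sumpi}
\sum_B\pi_a(B)^{1/k}\le C\quad\text{for every family of disjoint cubes of equal side.}
\end{equation}

\begin{lem}\label{kernel}
Let $a\in\A_n$, and let $B$ be a cube of side $m$, contained in $\mathbb N$ in case (I). Then
\[
\|a\|\le Cn^H,\qquad \|\mathbf 1_Ba-P_Ba\|\le C(m\wedge n)^H\pi_a(B).
\]
If $\gamma\ge1$, then also $\|\mathbf 1_Ba-P_Ba\|_\infty\le C|B|^{\gamma-1}\pi_a(B)$.
\end{lem}

\begin{proof}
Consider one translate $K(t-\cdot)$, and let $\rho=\operatorname{dist}(t,B)$. If $\rho\le m$, its $\ell^2$ norm on $B$ is at most $Cm^H$, and for $\gamma\ge1$ its maximum on $B$ is at most $Cm^{H-d/2}=C|B|^{\gamma-1}$. If $\rho>m$, a Taylor polynomial approximates it on $B$ with uniform error $Cm^r\rho^{H-d/2-r}=Cm^{H-d/2}(\rho/m)^{-\kappa}$. This gives both approximation bounds, with $m$ in place of $m\wedge n$.

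In case (I), $a$ is supported in $[0,n]$, and the remaining claims follow. In case (II) we have $|\partial^ja(u)|\le Cn^q|u|^{H-d/2-q-|j|}$ for $|u|\ge Cn$. Since $q>H$, this gives $\|a\|\le Cn^H$, which settles the case $m>n$, $\operatorname{dist}(S_a,B)\le Cm$. For more distant cubes with $m>n$, Taylor's formula gives the bound $Cn^qm^{H-q}\pi_a(B)\le Cn^H\pi_a(B)$.
\end{proof}

\section{Strong approximation of fractional sums}\label{sec:main}

\subsection{Almost sure rates}

Let $f:[1,\infty)\to(0,\infty)$ be nondecreasing. We call $f$ \emph{attainable} if there is a single coupling of the infinite fields under which $\Delta_n=O(f(n))$ almost surely.

\begin{thm}\label{th:as}
The following holds in both cases (I) and (II).
\begin{itemize}
\item[(a)] If $k\ge2\gamma$, then $f$ is attainable if and only if
\[
\liminf_{n\to\infty}f(n)/(\log n)^\gamma>0.
\]
\item[(b)] If $k<2\gamma$, then $f$ is attainable if and only if
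\begin{equation}\label{test}
\sum_{n\ge1}n^{d-1}f(n)^{-k/\beta}<\infty .
\end{equation}
\end{itemize}
If $f$ is not attainable, then $\limsup\Delta_n/f(n)=\infty$ almost surely under every coupling.
\end{thm}

\begin{remark}
In case (b), $(n^d(\log n)^{1+\delta})^{\beta/k}$ is attainable for $\delta>0$ and not for $\delta=0$. The simple walk has $k=3$, so its twice iterated sums have $\beta=1/2$ and $k/\beta=6$.
\end{remark}

\begin{remark}
An exponential moment is not enough when $\gamma<1$. If $K(1),K(2),\dots$ are the coefficients of $(1-z)^{-\gamma}$ in case (I), the inverse filter is summable, so $\max_{0\le i<n}|\xi_i-g_i|\le C\Delta_n$. For exponential tails the left side has order $\log n$.
\end{remark}

\subsection{Rates in mean and in probability}

On a finite horizon the coupling may depend on $n$. For $\alpha\in(0,1)$ define
\[
w_n=\inf_{\text{couplings}}\E\Delta_n,\qquad
w_n(\alpha)=\inf\{x:\ \Pb(\Delta_n>x)\le\alpha\text{ for some coupling}\}.
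\]

\begin{thm}\label{th:fin}
In both cases (I) and (II), for every fixed $\alpha\in(0,1)$, as $n\to\infty$,
\[
w_n\asymp(\log n)^\gamma+n^{d\beta},\qquad
w_n(\alpha)\asymp(\log n)^\gamma+n^{d\beta/k}.
\]
\end{thm}

\begin{remark}
Here is the reason for the two exponents. A normalized sum over a cube of side $m$ differs from a Gaussian variable by about $m^{-d(k-1)/2}$, and moving it by that amount produces an error $m^{d\beta}$. There are $(n/m)^d$ such cubes, so together they can be distinguished from Gaussian ones only when $m\lesssim n^{1/k}$. Larger scales can be charged to an event of small probability, but they still contribute to the mean.
\end{remark}

\section{Sub-fractional case}\label{sec:sub}

Let $d=1$, $K(u)=u^{H-1/2}$ for $u\ge1$, and $K(u)=0$ for $u\le0$. Applying the reflection formula to the moving averages of \cite{Sz} gives the sub-fractional walk
\[
S_t(\xi)=\sum_{i\in\mathbb Z}\big(K(t-i)+K(-t-i)-2K(-i)\big)\xi_i,\qquad t\in\mathbb N .
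\]

\begin{thm}\label{th:sub}
For $0<H<2$, Theorems \ref{th:as} and \ref{th:fin} hold with $\Delta_n=\max_{t\le n}|S_t(\xi)-S_t(g)|$. For $0<H<1$ they also hold with $\Delta_n=\max_{t\le n}|C_HS_t(\xi)-S^H_t|$, for couplings of $\xi$ with an sfBm $S^H$. Here $C_H$ is the normalizing constant in \eqref{mvn}.
\end{thm}

Thus a logarithmic rate requires a vanishing third cumulant when $H>1/2$, a vanishing fourth cumulant as well when $H>1$, and a vanishing fifth cumulant as well when $H>3/2$. For $1/2<H<1$ and $\E\xi_0^3\ne0$, the attainable rates are those with $\sum f(n)^{-4/(2H-1)}<\infty$.

\begin{remark}
Let $H<1$ and $h=\min(H,1/2)$, and let $\xi'$ be an independent copy of $\xi$. Consider the polygon with values $n^{-1/2}\sum_{0\le i<t}\xi_i'+n^{-H}C_HS_t(\xi)$ at the times $t/n\in[0,1]$. By Theorems \ref{th:fin} and \ref{th:sub}, self-similarity and the Gaussian modulus of continuity, it can be coupled with the mixed sfBm $W+S^H$ with mean uniform error $O(n^{-h}(\log n)^{h+1/2})$. The same bound holds for the Ornstein--Uhlenbeck process of \cite{CWX} with drift $\vartheta>0$, because the solution map $x\mapsto x_t-\vartheta\int_0^te^{-\vartheta(t-s)}x_sds$ is $2$-Lipschitz in the uniform norm. These are existence statements: we do not give an efficient algorithm for sampling the coupled pair.
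\end{remark}

\section{Appendix}

\subsection{Construction of the coupling}

The lattice $\mathbb Z^d$ is a disjoint union of $2^d$ reflected copies of $\mathbb N^d$, and Lemma \ref{kernel} applies on each. We couple the copies independently. For the upper bounds we may therefore work on $\mathbb N^d$ and restrict all weights to it.

Fix a large $L$, and then a large integer $n_0$. For a dyadic cube $B\subset\mathbb N^d$ put $\ip B=n_0+\max_{i\in B}|i|$. The \emph{base cubes} are the maximal dyadic cubes with $|B|\le L\log\ip B$. They partition $\mathbb N^d$. Every dyadic cube which contains a base cube satisfies
\begin{equation}\label{big}
|B|>2^{-d}L\log\ip B .
\end{equation}
For large $n_0$, the sides of adjacent base cubes differ by a factor of at most $2$.

Let $I=\{0,\dots,2^N-1\}^d$ with $N$ large. Let $\mathcal B$ be the set of base cubes in $I$, let $V=\bigoplus_{B\in\mathcal B}V_B$, and let $P$ be the projection on $V$. Let $\mathcal T$ be the set of dyadic cubes in $I$ which strictly contain a base cube. For $B\in\mathcal T$ put
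\[
\Pi_B=\sum_{B'\text{ child of }B}P_{B'},\qquad Q_B=\Pi_B-P_B .
\]
We add to $\mathcal T$ a second copy $*$ of the cube $I$, with $P_*=0$ and $\Pi_*=Q_*=P_I$. The $Q_B$, $B\in\mathcal T$, are then mutually orthogonal projections with sum $P$.

Split $I$ into two halves according to the parity of the first coordinate. Let $\Gamma$ be a standard Gaussian vector in $V$, and put $G_B=1+\|\Pi_B\Gamma\|$. Let $\theta$ be a smooth radial cutoff with values in $[0,1]$, equal to $1$ on the Euclidean unit ball and to $0$ outside the ball of radius $2$. In this subsection the constants do not depend on $L,n_0,N$.

\begin{lem}\label{extract}
Fix $\sigma>0$. Let $B\in\mathcal B$ and $U_B=\sum_ix_iP_Be_i$, where $i$ runs over one half of $I$ and the $x_i$ are i.i.d.\ with law $\mu$ or $\nu$. There is a random vector $U_B'$ in $V_B$ such that
\[
d_{TV}\big(U_B+\sigma Z,\ U_B'+\tfrac12Z'+\sigma Z\big)\le Ce^{-c|B|},
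\]
where $Z,Z'$ are standard Gaussian in $V_B$ and all summands are independent.
\end{lem}

\begin{proof}
Identify $V_B$ with $\mathbb R^D$, and put $F(z)=\log\E e^{z\cdot U_B}-z\cdot z/8$. By Riemann sums, $F''(0)\to\frac14\mathrm{Id}$ as $|B|\to\infty$. Let $R=c|B|^{1/2}$ with $c$ small. By \eqref{flat}, $F$ is analytic on the complex ball of radius $3R$, and its derivatives of any fixed order $\ge3$ are $O(|B|^{-1/2})$ there. We may thus assume $\|F''-\frac14\mathrm{Id}\|\le\frac18$ on this ball. For real $h,t$ this gives
\begin{equation}\label{decay}
\operatorname{Re}F(h+\im t)\le F(h)-\|t\|^2/16 .
\end{equation}
For $x\in\mathbb R^D$ set $F_x(z)=F(z)-z\cdot x$ and
\[
\mathcal I_x(h)=(2\pi)^{-D}\int e^{F_x(h+\im t)}\theta(t/R)\,dt,\qquad p(x)=\mathcal I_x(0).
\]
These quantities are real, and $\int p=1$. Integration by parts gives $|p(x)|\le C(1+\|x\|)^{-D-1}$.

We claim that $p\ge-Ce^{-c|B|}$. Let $h$ minimize $F_x$ on the real ball of radius $R$. By convexity $F_x(sh)\le0$ for $0\le s\le1$. In $\frac d{ds}\mathcal I_x(sh)$, analyticity and integration by parts move the derivative onto the cutoff. The derivative of the cutoff vanishes for $\|t\|<R$, so \eqref{decay} yields $|\mathcal I_x(h)-p(x)|\le Ce^{-c|B|}$. If $\|h\|=R$, strong convexity gives $F_x(h)\le-R^2/16$, and hence $|\mathcal I_x(h)|\le Ce^{-c|B|}$. If $\|h\|<R$, then $\nabla F_x(h)=0$. Taylor's formula and \eqref{decay} give, uniformly in $x$,
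\[
(2\pi)^De^{-F_x(h)}\mathcal I_x(h)=\int e^{-t\cdot F''(h)t/2}dt+o(1)>0 .
\]
This proves the claim. Together with the decay of $p$, it shows that $\int p_-\le Ce^{-c|B|}$. Let $U_B'$ have density $p_+/\int p_+$, which is within $Ce^{-c|B|}$ of $p$ in $L^1$.

It remains to compare the density of $U_B+\sigma Z$ with the convolution of $p$ and the density of $\frac12Z'+\sigma Z$. Their Fourier transforms differ by
\[
\E e^{\im t\cdot U_B}\,e^{-\sigma^2\|t\|^2/2}\,(1-\theta(t/R)).
\]
The moments of $U_B$ are uniformly bounded, so this function and its derivatives up to order $D+1$ have $L^1$ norm at most $Ce^{-c|B|}$. Fourier inversion bounds the difference by $Ce^{-c|B|}(1+\|x\|)^{-D-1}$.
\end{proof}

Choose thresholds $R_B\in\{0\}\cup[1,\infty]$ for $B\in\mathcal T$, and define
\begin{align}
\varepsilon&=\sum_{B\in\mathcal B\cup\mathcal T}e^{-c|B|}+\Big(\sum_{B\in\mathcal T}|B|^{1-k}e^{-R_B^2/4}\Big)^{1/2},\label{eps}\\
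\Xi(a)&=\sum_{B\in\mathcal T}\|Q_Ba\|\,|B|^{(1-k)/2}\min\big(G_B,R_B,|B|^{1/2}\big)^k ,\notag
\end{align}
where $c$ is sufficiently small. The next lemma is the main step.

\begin{lem}\label{transport}
Let $J$ be one half of $I$. For $\tau\in[0,1]$ let $X^\tau$ be independent of $\Gamma$, vanish outside $J$, and have i.i.d.\ coordinates on $J$ with law $\mu_\tau=(1-\tau)\mu+\tau\nu$. Put $Y_\tau=PX^\tau+\Gamma/2$. There are a coupling of $Y_0,Y_1$ and a random vector $D\in V$ such that $\Pb(Y_1\ne Y_0+D)\le C\varepsilon$ and
\begin{equation}\label{convex}
\E\Big(\max_{a\in\A}|\ip{a,D}|-x\Big)_+\le\E\Big(C\max_{a\in\A}\Xi(a)-x\Big)_+
\end{equation}
for every finite $\A\subset\ell^2$ and every $x\ge0$.
\end{lem}

\begin{proof}
{\bf Step 1: the velocity.} Write $X=X^\tau$, $\mathcal E(h)=\exp(\ip{h,\Gamma}-\|h\|^2/2)$, and $\omega=\mathbf 1_{[-2,2]}/\mu_\tau([-2,2])\le4/3$. For a function $\varphi$ of a real variable $x$ put
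\[
\mathcal L_i\varphi=\omega(X_i)\int\varphi(y-X_i)\,(\nu-\mu)(dy).
\]
This functional annihilates polynomials of degree at most $k$. The vector $Y_\tau+(y-X_i)Pe_i$ does not depend on $X_i$, and $\E\omega(X_i)=1$. For bounded measurable $F$, differentiation of the product measure and the Cameron--Martin formula therefore give
\[
\frac d{d\tau}\E F(Y_\tau)=\sum_{i\in J}\E\,\mathcal L_iF(Y_\tau+xPe_i)
=\E\Big[F(Y_\tau)\sum_{i\in J}\mathcal L_i\mathcal E(2xPe_i)\Big].
\]
Telescoping along the cubes which contain $i$, the last sum equals $\sum_{B\in\mathcal T}\zeta_B$, where
\[
\zeta_B=\sum_{i\in J\cap B}\mathcal L_i\big[\mathcal E(2x\Pi_Be_i)-\mathcal E(2xP_Be_i)\big].
\]
Let $h_{i,s}=(P_B+sQ_B)e_i$ and
\[
v_B=\sum_{i\in J\cap B}\Big(\int_0^1\mathcal L_i\big[x\,\mathcal E(2xh_{i,s})\big]ds\Big)Q_Be_i .
\]
This is a smooth function of $\Pi_B\Gamma$, since $\mathcal E(2xh_{i,s})\le e^{\|\Pi_B\Gamma\|^2/2}$ and differentiation only produces powers of $x$. For a vector field $u$ put $\delta(u)=2(\ip{u,\Gamma}-\operatorname{div}_\Gamma u)$. Direct differentiation gives $\delta\big(x\mathcal E(2xh_{i,s})Q_Be_i\big)=\frac d{ds}\mathcal E(2xh_{i,s})$. Hence
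\[
\delta(v_B)=\zeta_B .
\]

{\bf Step 2: size of the velocity.} Write $\mathcal E(2xh_{i,s})=e^{b_1x-b_2^2x^2/2}$. By \eqref{flat}, $|b_1|+|b_2|\le CG_B|B|^{-1/2}$. The $j$th derivative of this function of $x$ is bounded by $C_j(|b_1|+|b_2|)^je^{|b_1x|}$. Choose $c_1\le1$ such that $|b_1|\le c_0/2$ whenever $G_B\le c_1|B|^{1/2}$. Subtract the Taylor polynomial of degree $k-1$ in $v_B$, and of degree $k$ in $\zeta_B$. On the event $G_B\le c_1|B|^{1/2}$ we obtain
\begin{equation}\label{size}
\|v_B\|\le CG_B^k|B|^{(1-k)/2},\qquad|\zeta_B|\le CG_B^{k+1}|B|^{(1-k)/2}.
\end{equation}
Under the density $\mathcal E(2xh_{i,s})$, the vector $\Gamma$ is shifted by a vector of length at most $C|x||B|^{-1/2}$. The Gaussian tail bound and the exponential moment of $\mu$ thus give
\begin{equation}\label{tail}
\E\big[|\zeta_B|;\ G_B\ge\tfrac14c_1|B|^{1/2}\big]\le C|B|\big(e^{-c|B|}+(\mu+\nu)(|y|>c|B|)\big)\le Ce^{-c|B|}.
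\end{equation}

{\bf Step 3: truncation.} Let $\bar\theta_B=\theta\big(4\Pi_B\Gamma/(c_1|B|^{1/2})\big)$ and $\theta_B=\theta(\Pi_B\Gamma/R_B)$, with $\theta_B=0$ if $R_B=0$. Put $v=\sum_B\bar\theta_B\theta_Bv_B$. By \eqref{size},
\begin{equation}\label{vXi}
|\ip{a,v}|\le C\,\Xi(a).
\end{equation}
Moreover,
\[
\sum_B\zeta_B-\delta(v)=\sum_B\delta\big((1-\bar\theta_B)v_B\big)+\sum_B\delta\big(\bar\theta_B(1-\theta_B)v_B\big).
\]
By \eqref{size} and \eqref{tail}, the terms of the first sum on the right have $L^1$ norm at most $Ce^{-c|B|}$. The terms of the second sum vanish when $\|\Pi_B\Gamma\|<R_B$. Since $\Pi_B$ has bounded rank, \eqref{size} bounds their second moments by $C|B|^{1-k}e^{-R_B^2/4}$.

The terms of the second sum are also orthogonal. Indeed, two distinct elements of $\mathcal T$ can be labelled $B,B'$ so that $\Pi_{B'}Q_B=0$: take for $B'$ the larger cube, or $*$ if it occurs. The term of $B'$ then does not depend on $Q_B\Gamma$. The term of $B$ has mean zero in the variable $Q_B\Gamma$, because $v_B$ takes values in the range of $Q_B$. We conclude that
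\begin{equation}\label{source}
\E\Big|\sum_B\zeta_B-\delta(v)\Big|\le C\varepsilon .
\end{equation}

{\bf Step 4: the flow.} Let $\rho_\tau$ be the density of $Y_\tau$, and let $b_\tau(y)=\E[v\mid Y_\tau=y]$. The density is positive and smooth in $(\tau,y)$. The field $v$ and its derivatives in $\Gamma$ are bounded uniformly in $X$, so $b$ is bounded and smooth. It generates a flow of diffeomorphisms $\Phi_\tau$ of $V$. Gaussian integration by parts gives $\E F(Y_\tau)\delta(v)=\E\ip{\nabla F(Y_\tau),v}$ for test functions $F$. Step 1 and \eqref{source} now imply
\[
\|\partial_\tau\rho_\tau+\operatorname{div}(\rho_\tau b_\tau)\|_{L^1}\le C\varepsilon .
\]
Equivalently, $u_\tau=(\rho_\tau\circ\Phi_\tau)\det\nabla\Phi_\tau$ satisfies $\|\partial_\tau u_\tau\|_{L^1}\le C\varepsilon$. Hence $\underline u=\min_\tau u_\tau$ has mass at least $1-C\varepsilon$. Its image under $\Phi_\tau$ is dominated by $\rho_\tau$ for every $\tau$.

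With sub-probability density $\underline u(y)$, set $Y_0=y$, $Y_1=\Phi_1(y)$ and $D=\int_0^1b_\tau(\Phi_\tau y)d\tau$. Couple the remaining mass arbitrarily, and set $D=0$ there. For convex $F\ge0$ with $F(0)=0$, two applications of Jensen's inequality give
\[
\E F(D)\le\int_0^1\E F(b_\tau(Y_\tau))\,d\tau\le\int_0^1\E F(v)\,d\tau .
\]
Together with \eqref{vXi}, this proves \eqref{convex}.
\end{proof}

We next supply the vector $\Gamma$ from the other half of the variables. Let $B_0$ be the base cube containing the corner of $I$ opposite to $0$. For every other $B\in\mathcal B$ choose an adjacent $B^+\in\mathcal B$ which is closer to $B_0$ in the adjacency graph. Define $T_B:V_B\to V_{B^+}$ by requiring $\ip{T_Bu,p}=\ip{u,p}$ for all polynomials $p$ of degree $<r$. Then $\|T_B\|\le C$. With independent standard Gaussian vectors $Z_B,\Gamma_B$ in $V_B$, put
\[
\eta=\tfrac12\Gamma_{B_0}+\sum_{B\ne B_0}(Z_B-T_BZ_B).
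\]

\begin{lem}\label{couple}
There is a coupling of $\xi$ and $g$ such that, outside an event of probability $C\varepsilon$,
\[
P(g-\xi)=D_1+D_2+\eta_1-\eta_2+\eta_3-\eta_4 .
\]
Here each $\eta_l$ has the law of $\eta$, and $D_1,D_2$ satisfy \eqref{convex}.
\end{lem}

\begin{proof}
Let $J,J'$ be the two halves. Form the vectors $U_B$ of Lemma \ref{extract} from the variables on $J'$, and take $\eta$ independent of them. In $\sum_BU_B+\eta$, replace $U_B$ by an independent $U_B'+\Gamma_B/2$ for each $B\ne B_0$, in order of increasing graph distance from $B_0$.

When $B$ is treated, the sum contains the independent summand $Z_B-T_BZ_B+\Gamma_{B^+}/2$. Its variance in the direction $(u,u')\in V_B\oplus V_{B^+}$ is
\[
\|u-T_B^*u'\|^2+\|u'\|^2/4\ge\sigma^2\|u\|^2
\]
for a fixed $\sigma>0$. In law it therefore contains an independent summand $\sigma Z$, with $Z$ standard Gaussian in $V_B$. By Lemma \ref{extract} the replacement costs at most $Ce^{-c|B|}$ in total variation. At the end we obtain a vector $S+\Gamma/2$, where $\Gamma=\sum_B\Gamma_B$ is independent of $S$.

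Let $x,x'$ have independent coordinates, with laws $\mu$ and $\nu$ respectively on $J$, and with the same law, $\mu$ or $\nu$, on $J'$. We have shown that $Px+\eta$ and $Px'+\eta$ are within $C\varepsilon$ in total variation of $S+Y_0$ and $S+Y_1$. Glue two maximal couplings to the coupling of Lemma \ref{transport}, using the same independent $S$ on both sides. This gives $P(x'-x)=D_1+\eta_1-\eta_2$ outside an event of probability $C\varepsilon$. Apply this first to the odd half and then to the even half, and glue along the intermediate field. The variables outside $I$ are taken independently.
\end{proof}

\subsection{Upper and lower bounds}

\begin{lem}\label{upper}
Fix $b\ge1$. There are constants $C,C_1$ such that the following holds for all large $n_0$.
\begin{itemize}
\item[(i)] If $\beta\le0$, there is a coupling under which $\Delta_n\le C(\log n)^\gamma$ for all $n\ge n_0$, outside an event of probability $Cn_0^{-b}$.
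\item[(ii)] Let $\beta>0$, and let $M$ be nondecreasing with $0<M(n)\le n^{3d/4}$ for $n\ge n_0$. There is a coupling under which $\Delta_n\le C(\log n)^\gamma+CM(C_1n)^\beta$ for all $n\ge n_0$, outside an event of probability
\[
Cn_0^{-b}+C\Big(\sum_{j\ge0}(2^jn_0)^dM(2^jn_0)^{-k}\Big)^{1/2}.
\]
\item[(iii)] There is a coupling with $\E\Delta_{n_0}\le C(\log n_0)^\gamma+Cn_0^{d\beta}$.
\end{itemize}
\end{lem}

\begin{proof}
It suffices to treat $n_0\le n\le n_1$, with constants independent of $n_1$. Indeed, the set of couplings is weakly compact. Each $\ip{a,\cdot}$ is an $L^2$ limit of continuous functions under the two fixed marginals, so finitely many $\Delta_n$ converge jointly in law along a convergent sequence of couplings.

Given $n_1$, choose $N$ so large that $2^N\ge n_1$ and every $a\in\A_{n_1}$ has norm at most $1$ on $B_0\cup(\mathbb N^d\setminus I)$. We use the coupling of Lemma \ref{couple}. There are $O(x^d)$ dyadic cubes with $\ip B\le x$. By \eqref{big} we can thus fix $L$ so that the first sum in \eqref{eps} is at most $Cn_0^{-b}$.

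{\bf Step 1: the finest scale.} Let $a\in\A_n$ with $n_0\le n\le n_1$. Call a dyadic cube \emph{remote} if $\ip B>C_1n$ and its side is at most $\ip B^{3/4}$. For large $C_1$, a remote cube has $\operatorname{dist}(S_a,B)\ge\ip B/2$, and so $\pi_a(B)\le C\ip B^{-\kappa/4}$. By the choice of $\kappa$,
\begin{equation}\label{remote}
\sum_{B\text{ remote}}\pi_a(B)|B|^\gamma\le C .
\end{equation}
A base cube which is not remote has $|B|\le C\log n$. Since $m^H=|B|^{\gamma-1/2}$ for a cube of side $m$, Lemma \ref{kernel}, \eqref{sumpi} and \eqref{remote} give
\[
\|a-Pa\|^2\le1+C\sum_{B\in\mathcal B}|B|^{2\gamma-1}\pi_a(B)^2\le C(\log n)^{2\gamma-1}.
\]
If $\gamma\ge1$ they also give $\|a-Pa\|_\infty\le C(\log n)^{\gamma-1}$. The vector $Z_B-T_BZ_B$ is orthogonal to polynomials of degree $<r$. Lemma \ref{kernel}, applied to a cube of comparable side containing $B\cup B^+$, therefore gives $\operatorname{Var}\ip{a,\eta}\le C(\log n)^{2\gamma-1}$.

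Apply Bernstein's inequality if $\gamma\ge1$, and the sub-Gaussian tail bound if $\gamma<1$. Each of $\ip{a-Pa,\xi}$, $\ip{a-Pa,g}$ and $\ip{a,\eta_l}$ exceeds $C(\log n)^\gamma$ in absolute value with probability at most $n^{-b-2d-1}$. Since $|\A_n|\le Cn^{2d}$, outside an event of probability $C\varepsilon+Cn_0^{-b}$ we have
\begin{equation}\label{reduce}
\Delta_n\le C(\log n)^\gamma+\sum_{l=1,2}\max_{a\in\A_n}|\ip{a,D_l}|,\qquad n_0\le n\le n_1 .
\end{equation}
For $B\in\mathcal T$ of side $m$ put $\omega_B=\pi_a(B)\min(1,n/m)^H$. Lemma \ref{kernel} yields
\begin{equation}\label{Xi}
\Xi(a)\le C\sum_{B\in\mathcal T}\omega_B|B|^\beta\min\big(G_B,R_B,|B|^{1/2}\big)^k .
\end{equation}
For $B=*$ we used $\|a\|\le Cn^H$ and $\pi_a(I)\ge c$.

{\bf Step 2: proof of (i).} Take all $R_B=\infty$. The cubes with $|B|\le\log n$ contribute at most $C\sum\pi_a(B)|B|^\gamma\le C(\log n)^\gamma$ to \eqref{Xi}. By \eqref{sumpi}, $\sum_B\omega_B^{2/k}\le C\log n$. Since $\beta\le0$ and $k\ge2$, the other cubes contribute at most
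\[
C(\log n)^\beta\Big(\sum_B\omega_B^{2/k}G_B^2\Big)^{k/2}\le C(\log n)^\beta\big(\log n+\Psi^2\big)^{k/2},
\qquad\Psi^2=\sum_B\omega_B^{2/k}\|\Pi_B\Gamma\|^2 .
\]
We have $\E\Psi^2\le C\log n$. The squared Lipschitz constant of $\Psi$, as a function of $\Gamma$, is the norm of the block matrix $(\omega_B^{1/k}\omega_{B'}^{1/k}\Pi_B\Pi_{B'})$. The product $\Pi_B\Pi_{B'}$ vanishes for disjoint cubes. By \eqref{flat} its norm is at most $C(|B'|/|B|)^{1/2}$ if $B'\subset B$. By \eqref{sumpi} the row sums of the norms of the blocks are bounded, so Schur's test shows that $\Psi$ is $C$-Lipschitz. Gaussian concentration gives, for a large $C'$,
\[
\E\big(C\Xi(a)-C'(\log n)^\gamma\big)_+\le n^{-b-2d-1}.
\]
By \eqref{convex} and Markov's inequality, the same number bounds $\Pb(|\ip{a,D_l}|>C'(\log n)^\gamma+1)$. A union bound in \eqref{reduce} proves (i).

{\bf Step 3: proof of (ii).} If $2^jn_0\le\ip B<2^{j+1}n_0$, put $M_B=M(2^jn_0)$ and
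\[
R_B^2=1+8k\log(M_B/|B|)\quad\text{if }|B|\le M_B,\qquad R_B=0\quad\text{otherwise.}
\]
For given $j$ there are at most $C(2^jn_0)^d/x$ such cubes of volume $x$. Their contribution to the second sum in \eqref{eps} is at most
\[
C(2^jn_0)^d\sum_{x\text{ dyadic}}x^{-k}\min\big(1,x/M(2^jn_0)\big)^{2k}\le C(2^jn_0)^dM(2^jn_0)^{-k}.
\]
A cube with $R_B\ne0$ is either remote or has $|B|\le M_B\le\bar M:=M(C_1n)$. By \eqref{sumpi}, \eqref{remote} and \eqref{Xi}, we have surely
\[
\Xi(a)\le C+C\sum_{x\le\bar M,\ x\text{ dyadic}}x^\beta\big(1+\log(\bar M/x)\big)^{k/2}\le C+C\bar M^\beta .
\]
By \eqref{convex}, a bound of the same form holds almost surely for $|\ip{a,D_l}|$. This proves (ii).

{\bf Step 4: proof of (iii).} Let $n=n_0$, and take $b\ge2(H+d)$. Every coupling satisfies $\|\Delta_n\|_{L^2}\le Cn^{H+d}$. An event of probability $Cn^{-b}$ thus contributes $O(1)$ to $\E\Delta_n$, and the case $\beta\le0$ follows from (i).

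For $\beta>0$ take all $R_B=\infty$. For a cube of side $m$ put $\ell_B=1+\operatorname{dist}(0,B)/(m\vee n)$. Let $\bar G_m$ be the maximum of $G_B\ell_B^{-1/k}$ over the cubes of side $m$ in $\mathcal T$. A union bound gives $\Pb(\bar G_m>x)\le C(1+n/m)^de^{-cx^2}$ for $x\ge1$. Also $\pi_a(B)\ell_B\le C\pi_a(B)^{1-1/\kappa}$. By \eqref{sumpi} and \eqref{Xi},
\[
\E\max_{a\in\A_n}\Xi(a)\le C\sum_{m\text{ dyadic}}m^{d\beta}\min(1,n/m)^H\log^{k/2}(2+n/m)\le Cn^{d\beta},
\]
because $0<d\beta<H$. Now use \eqref{reduce}, and \eqref{convex} with $x=0$.
\end{proof}

The following general fact removes the exceptional event. Related results on couplings and equivalence relations are in \cite{Th,PR}; we include a proof.

\begin{lem}\label{one}
Let $\mu_1,\mu_2$ be probability measures on a standard Borel space, and let $E$ be a Borel equivalence relation. If there are couplings of $\mu_1,\mu_2$ giving $E$ mass arbitrarily close to $1$, then some coupling gives $E$ mass $1$.
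\end{lem}

\begin{proof}
Call a measure on $E$ a partial coupling of two measures if its marginals are dominated by them. Repeatedly add a partial coupling of the unused parts of $\mu_1,\mu_2$ having at least half of the supremal mass. The sum is a partial coupling $\pi_0$ whose unused parts $\mu_1',\mu_2'$ have no nonzero partial coupling. Suppose that $\mu_1'\ne0$.

Take partial couplings $\pi_j$, $j\ge1$, of $\mu_1,\mu_2$ with masses tending to $1$. The marginals of $\pi=\sum_{j\ge0}2^{-j}\pi_j$ are equivalent to $\mu_1$ and $\mu_2$. Let $T,T'$ be its forward and backward kernels, and put
\[
\lambda=\sum_{j\ge0}2^{-j}\mu_1'(TT')^j,\qquad A_1=\Big\{\frac{d\lambda}{d\mu_1}>0\Big\},\qquad A_2=\Big\{\frac{d(\lambda T)}{d\mu_2}>0\Big\}.
\]
Then $\pi(A_1\times A_2^c)=0$. Since $\lambda TT'\le2\lambda$, also $\pi(A_1^c\times A_2)=0$. So for every $j$ the two marginals of $\pi_j$ give equal mass to $A_1$ and $A_2$. Letting $j\to\infty$ gives $\mu_1(A_1)=\mu_2(A_2)$. Taking $j=0$ then gives $\mu_2'(A_2)=\mu_1'(A_1)>0$.

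Hence $\rho=\mu_1'(TT')^jT$ is not singular to $\mu_2'$ for some $j$. The measure $\mu_1'(dx)\,((TT')^jT)(x,dy)$ is carried by $E$, by symmetry and transitivity. Multiplying it by $\frac{d(\rho\wedge\mu_2')}{d\rho}(y)$ gives a nonzero partial coupling of $\mu_1',\mu_2'$. This is a contradiction.
\end{proof}

\begin{lem}\label{lower}
There are $c,C$ such that every coupling has the following properties.
\begin{itemize}
\item[(i)] $\E\Delta_n\ge cn^{d\beta}$ for $n\ge C$.
\item[(ii)] For any finite sequence of integers $n_l,m_l$ with $n_{l+1}\ge2n_l$ and $C\le m_l\le n_l/C$,
\[
\Pb\big(\Delta_{n_l}\le c\,m_l^{d\beta}\text{ for all }l\big)\le C/\Sigma,\qquad\Sigma=\sum_l(n_l/m_l^k)^d .
\]
\item[(iii)] $\Pb\big(\Delta_n\le c(\log n)^\gamma\big)\le Cn^{-1/2}$ for $n\ge C$.
\end{itemize}
\end{lem}

\begin{proof}
{\bf Step 1: test functions.} Let $\Box F(u)=2F(u)-F(u+\mathbf e)-F(u-\mathbf e)$, where $\mathbf e=(1,0,\dots,0)$. Fix an integer $p\ge H+d$, with $2p\ge q$ in case (II). Put $K_m(u)=m^{d/2-H}K(mu)$. For real $\chi\in C_c^\infty(\mathbb R^d)$ define
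\[
\psi_m(u)=m^{-d}\sum_{s\in\mathbb Z^d}\chi(s/m)\,(\Box^pK_m)(s/m-u),\qquad
\psi(u)=\int\chi(s)\,(\Box^pK_\infty)(s-u)\,ds .
\]
By \eqref{K} and Riemann sums, $\Box^pK_\infty\in L^1$, $|\psi_m(u)|\le C(1+|u|)^{-d-1}$, and $\psi_m\to\psi$ uniformly.

We can choose $\chi$ so that $\int\psi^{k+1}\ne0$. Indeed, $K_\infty$ is homogeneous, smooth away from $0$, and not a polynomial. Its Fourier transform is therefore smooth away from $0$ and nonzero on a symmetric open cone. So the transform of $\Box^pK_\infty$ is nonzero at $\pm\lambda_0$ and $\pm k\lambda_0$ for some $\lambda_0\ne0$. Take a real Schwartz function $\chi$ for which $\hat\psi$ is even, nonnegative, and positive at these four points. Then $\int\psi^{k+1}$ is a positive multiple of $\hat\psi^{*(k+1)}(0)>0$. The map $\chi\mapsto\psi$ is bounded on $L^{k+1}$, so we may truncate $\chi$.

Let $m$ and $n/m$ be large, and let $\mathcal J=\{j\in\mathbb Z^d:\ mj\in[n/3,2n/3]^d\}$. For $j\in\mathcal J$ put $z_j(i)=\psi_m(i/m-j)$, multiplied by $\mathbf 1_{\mathbb N}(i)$ in case (I). This is a linear combination of elements of $\A_n$, and the absolute values of the coefficients sum to at most $Cm^{d/2-H}$. Thus
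\begin{equation}\label{probe}
|\ip{z_j,\xi-g}|\le Cm^{d/2-H}\Delta_n .
\end{equation}
For every locally Lipschitz $F$ with $F(0)=0$, uniformly in $j\in\mathcal J$,
\begin{equation}\label{riemann}
m^{-d}\sum_iF(z_j(i))\to\int F(\psi)\qquad\text{as }\min(m,n/m)\to\infty .
\end{equation}

{\bf Step 2: proof of (i) and (ii).} Let $u_j=m^{-d/2}z_j$, and let $\varkappa\ne0$ be the cumulant of order $k+1$ of $\mu$. The cumulant expansion gives
\[
\E e^{\im\ip{u_j,\xi}}=e^{-\|u_j\|^2/2}\exp\Big(\frac{\im^{k+1}\varkappa}{(k+1)!}\sum_iu_j(i)^{k+1}+O(m^{-dk/2})\Big).
\]
By \eqref{riemann}, one fixed function $\phi\in\{\pm\sin,\pm\cos\}$ satisfies
\begin{equation}\label{gap}
\E\phi(\ip{u_j,\xi})-\E\phi(\ip{u_j,g})\ge cm^{-d(k-1)/2}=cm^{d\beta-H}.
\end{equation}
By \eqref{probe} the left side is at most $Cm^{-H}\E\Delta_n$. Taking $m=\lfloor n/C\rfloor$ proves (i).

For (ii), let $u_{l,j}$, $j\in\mathcal J_l$, correspond to $(n_l,m_l)$, and put
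\[
T(x)=\sum_lm_l^{-d(k-1)/2}\sum_{j\in\mathcal J_l}\phi(\ip{u_{l,j},x}).
\]
By \eqref{gap} and \eqref{probe},
\[
\E T(\xi)-\E T(g)\ge c\Sigma,\qquad|T(\xi)-T(g)|\le C\Sigma\max_l\Delta_{n_l}m_l^{-d\beta}.
\]
The Lipschitz constant of $T$ in $x_i$ is at most $C\sum_l(n_l/m_l^k)^{d/2}h_l(i)$, where $h_l(i)=n_l^{-d/2}(1+|i|/n_l)^{-d-1}$. We have $\ip{h_l,h_{l'}}\le C2^{-d|l-l'|/2}$. The Efron--Stein inequality thus bounds the variances of $T(\xi)$ and $T(g)$ by $C\Sigma$. Chebyshev's inequality proves (ii).

{\bf Step 3: proof of (iii).} Let $\Lambda(s)=\log\E e^{s\xi_0}$ and $\Lambda_0(s)=\Lambda(s)-s^2/2$. Fix a small $\lambda>0$ with $\int\Lambda_0(\lambda\psi)\ne0$. By \eqref{riemann}, the numbers
\[
\log\E e^{\lambda\ip{z_j,\xi}}-\log\E e^{\lambda\ip{z_j,g}}=\sum_i\Lambda_0(\lambda z_j(i)),\qquad j\in\mathcal J,
\]
have a common sign and absolute value at least $cm^d$. For $x=\xi$ and $x=g$ put
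\[
T_x=\frac1{|\mathcal J|}\sum_{j\in\mathcal J}\frac{e^{\lambda\ip{z_j,x}}}{\E e^{\lambda\ip{z_j,x}}}.
\]
We have $|\Lambda(s+t)-\Lambda(s)-\Lambda(t)|\le C|st|$ near $0$, and $\sum_i|z_j(i)z_{j'}(i)|\le Cm^d(1+|j-j'|)^{-d-1}$. Hence $\operatorname{Var}T_x\le Ce^{Cm^d}/|\mathcal J|$. Take $m=\lfloor(c\log n)^{1/d}\rfloor$ with $c$ small. Then $T_\xi,T_g\in[1/2,2]$ outside an event of probability $Cn^{-1/2}$. When this holds, termwise comparison of the two sums gives $\lambda\max_j|\ip{z_j,\xi-g}|\ge cm^d-\log4$. By \eqref{probe}, $\Delta_n\ge cm^{H+d/2}\ge c(\log n)^\gamma$.
\end{proof}

\subsection{Proof of the main theorems}

\subsubsection{Proof of Theorem \ref{th:as}}

{\bf Step 1: sufficiency.} On the Borel set of fields for which all our series converge in a fixed order of summation, the condition $\sup_n\Delta_n/f(n)<\infty$ defines a Borel equivalence relation. By Lemma \ref{one} it is enough to achieve it with probability arbitrarily close to $1$. In case (a) this follows from Lemma \ref{upper}(i).

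In case (b), monotonicity shows that \eqref{test} is equivalent to $\sum_l2^{ld}f(2^l)^{-k/\beta}<\infty$. In particular it implies $f(n)\ge cn^{d\beta/k}$, which dominates $(\log n)^\gamma$. Apply Lemma \ref{upper}(ii) with
\[
M(n)=\min\big(f(n/C_1)^{1/\beta},\,n^{3d/4}\big).
\]
Since $3k/4>1$, the series $\sum_l2^{ld}M(2^l)^{-k}$ converges. The exceptional probability therefore tends to $0$ as $n_0=2^l\to\infty$.

{\bf Step 2: necessity.} Lemma \ref{lower}(iii), the Borel--Cantelli lemma along $n=2^l$, and the monotonicity of $\Delta_n$ give $\liminf\Delta_n/(\log n)^\gamma\ge c$ almost surely. This settles case (a).

In case (b), suppose that \eqref{test} fails, and fix $A>0$. With the constants of Lemma \ref{lower}, let $n_l=2^l$, and let $m_l$ be the least integer $m\ge C$ with $cm^{d\beta}\ge Af(2^l)$. Then $\sum_l(n_l/m_l^k)^d=\infty$. The indices with $m_l>n_l/C$ contribute a finite amount, because $k\ge2$, so we discard them. Lemma \ref{lower}(ii) now shows that the event $\{\Delta_n\le Af(n)\text{ for all }n\}$ has probability $0$. Since $A$ is arbitrary, $\limsup\Delta_n/f(n)=\infty$ almost surely. \qed

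\subsubsection{Proof of Theorem \ref{th:fin}}

The order of $w_n$ follows from Lemma \ref{upper}(iii) and Lemma \ref{lower}(i),(iii). For $\beta\le0$, the order of $w_n(\alpha)$ follows from Lemma \ref{upper}(i) and Lemma \ref{lower}(iii).

Let $\beta>0$. In Lemma \ref{upper}(ii) take $M(n)=(An_0^{-d/2}n^{3d/2})^{1/k}$, which is admissible for large $n_0$. The exceptional probability is at most $Cn_0^{-b}+CA^{-1/2}$. For large fixed $A$ this gives $w_{n_0}(\alpha)=O(n_0^{d\beta/k})$. For the lower bound use Lemma \ref{lower}(ii) with the single pair $(n,\lfloor\delta n^{1/k}\rfloor)$, where $C\delta^{kd}<1-\alpha$. \qed

\subsubsection{Proof of Theorem \ref{th:sub}}

{\bf Step 1: the discrete sums.} The weights of $S_t$, $t\le n$, belong to family (II) with $q=2$ and $s=-t$. So Lemma \ref{upper} applies, and it remains to verify Lemma \ref{lower}. In its proof take $\chi$ even. Since $\sum_t(\Box^p\chi)(t/m-j)=0$,
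\[
m^{-H-1/2}\sum_t(\Box^p\chi)(t/m-j)\,S_t(x)=\ip{z_j,x},\qquad z_j(i)=\psi_m(i/m-j)+\psi_m(i/m+j).
\]
These vectors satisfy \eqref{probe}, and they satisfy \eqref{riemann} with the limit doubled. The variance bounds are unchanged. Only the two non-vanishing conditions on $\psi$ need a new argument.

Parts (i) and (ii) are needed only when $\beta>0$, and they require $\int\psi^{k+1}\ne0$. For odd $k$ any $\psi\ne0$ will do. For even $k$ we have $k\in\{2,4\}$ and $1<\gamma<5/2$. Up to a positive constant,
\[
\hat\psi(\lambda)=|\lambda|^{-\gamma}e^{\im\pi\gamma\operatorname{sgn}(\lambda)/2}(2-2\cos\lambda)^p\,\hat\chi(\lambda).
\]
Take $\hat\chi$ smooth and even, positive on $1<|\lambda|<3$ and zero elsewhere. Three or five frequencies in this set can have sum $0$, and whenever they do, their signs have sum $\pm1$. Hence $\int\psi^{k+1}$ is a positive multiple of $\cos(\pi\gamma/2)\ne0$. This persists after a sufficiently wide even truncation of $\chi$.

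Part (iii) requires that the analytic function $\lambda\mapsto\int\Lambda_0(\lambda\psi)$ is not identically zero. By Cram\'er's theorem, a sum of two independent variables is Gaussian only if both are. So $\xi_0-\xi_1$ is not Gaussian, and some cumulant of $\mu$ of even order $2j\ge4$ is nonzero. Since $\int\psi^{2j}>0$, the coefficient of $\lambda^{2j}$ does not vanish.

{\bf Step 2: passage to sfBm.} For $H<1$, the reflection formula and the Mandelbrot--Van Ness representation give
\begin{equation}\label{mvn}
S^H_t=C_H\int_{\mathbb R}\big((t-u)_+^{H-1/2}+(-t-u)_+^{H-1/2}-2(-u)_+^{H-1/2}\big)dW_u .
\end{equation}
Every sfBm has such a representation on an extension of its probability space. Likewise, every i.i.d.\ standard Gaussian sequence has the form $g_i=W_{i+1}-W_i$ on an extension. For integer $t$, the $L^2$ norm of $u\mapsto(t-u)_+^{H-1/2}-K(t-\lfloor u\rfloor)$ is finite and independent of $t$. Hence $S_t^H-C_HS_t(g)$ is centred Gaussian with bounded variance. Its maximal absolute value over $t\le n$ is $O(\sqrt{\log n})$ almost surely and in mean. Since $\gamma>1/2$, this changes none of the upper or lower bounds. \qed

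\end{document}
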